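# The slowest descent of the frame potential

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Gradient descent of the frame potential turns a nearly tight sequence of $M$ unit vectors in dimension $N$ into a unit norm tight frame. We ask how slow this process can be. We take $M>N\ge2$, use the step size $1/(4M)$ of Casazza and Fickus, and allow any initial frame in a fixed sublevel set below the first nonminimal critical value. When $d=\gcd(M,N)>1$, we show that the largest possible excess potential after $k$ steps is asymptotic to $M^2N(d^2-1)/(3k^2)$. When $d=1$ and $M\ge N+2$, the worst case is geometric, and asymptotically takes on the order of $MN^2(1+\log r)$ steps to halve the excess. Here $r$ is the absolute value of the smallest inverse of $M$ modulo $\min(N,M-N)$. Both results hold over the real and complex fields.

## 1. Introduction

Let $\mathbb H_N$ be a real or complex Hilbert space of dimension $N$, and let $\mathbb S_N^M$ be the set of all sequences $F=\{f_m\}_{m=1}^M$ of unit vectors in $\mathbb H_N$. Throughout, $M>N\ge2$, $\rho:=M/N$ and $d:=\gcd(M,N)$. We call $F\in\mathbb S_N^M$ a *unit norm tight frame* when the traceless operator
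$$E(F):=\sum_{m=1}^M f_mf_m^*-\rho\mathrm I$$
vanishes. The Hilbert–Schmidt norm $\varepsilon(F)$ of $E(F)$ is related to the *frame potential* by
$$\mathrm{FP}(F):=\sum_{m,m'=1}^M|\langle f_m,f_{m'}\rangle|^2=\tfrac{M^2}{N}+\varepsilon(F)^2 .$$

Casazza and Fickus [3] proposed to minimize this potential by iterating the map $T:\mathbb S_N^M\to\mathbb S_N^M$,
$$(TF)_m:=\cos(t\|g_m\|)f_m-\frac{\sin(t\|g_m\|)}{\|g_m\|}\,g_m,\qquad g_m:=Ef_m-\langle Ef_m,f_m\rangle f_m,$$
where $t:=1/(4M)$, and $f_m$ stays fixed if $g_m=0$. According to [3], a step removes at least the fraction $\delta^2/(2M)$ of $\varepsilon^2$, where $\delta$ is the infimum of $\max_m\min_n|\langle f_m,e_n\rangle|$ over all orthonormal bases $\{e_n\}_{n=1}^N$. This guarantee can be empty. For instance, $\delta$ vanishes identically when $M\le N(N-1)/2$, since each $e_n$ may be chosen orthogonal to its predecessors and to $N-n$ further frame vectors.

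In this paper, we ask which frames descend most slowly, and exactly how slow they are. Critical points do not move at all, so let $\varepsilon_*$ be the least positive value of $\varepsilon$ at a critical point of FP; it is computed in Theorem 2. We fix any $\eta\in(0,\varepsilon_*)$ and study
$$W_k:=\max\bigl\{\mathrm{FP}(T^kF)-\tfrac{M^2}{N}:F\in\mathbb S_N^M,\ \varepsilon(F)\le\eta\bigr\}.$$
In the next section, we bound the gradient from below on $\{\varepsilon<\varepsilon_*\}$ in terms of $M$, $N$ and $\varepsilon$ alone. In the third section, we show that
$$W_k\sim\frac{M^2N(d^2-1)}{3k^2}\qquad\text{when }d>1.$$
In the fourth, we show that $W_k^{1/k}\to(1-\frac{\gamma}{2M})^2$ when $d=1$, where $\gamma$ is the least spectral gap of a unit norm tight frame. In the fifth, we find $\gamma$ up to an absolute constant factor for every relatively prime pair. The answer depends on a modular inverse of $M$. For example, $\gamma$ has order $1/N^2$ when $M=2N+1$, but is asymptotic to $4/(N^2\log N)$ when $M=2N+2$ and $N$ is odd.

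The frame potential is due to Benedetto and Fickus [1]. The work closest to ours is that of Casazza, Fickus and Mixon [4], who prove geometric convergence of this iteration for nearly tight frames when $d=1$, with large polynomial constants, and who modify the algorithm when $d>1$. Relative primality was used for a similar purpose in [2]. Kwok, Lau and Ramachandran [8] prove geometric convergence of a related flow under the hypothesis of a spectral gap; theirs is the gap whose worst case we estimate. In the complex case, the gradient flow of FP is a moment map flow, and it takes full spark frames to tight ones [10]. The asymptotics of individual trajectories of such flows are described in [7, 9], and the weights in our Lemma 4 are those of the chain in [7, Example 2.3]. Our concern is instead with the discrete iteration, uniformly in the initial frame. The exponent $3/4$ in gradient inequalities for moment maps goes back to Neeman [11], and a sharp $O(1/k)$ rate for the related Sinkhorn algorithm is given in [12].

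## 2. The size of the gradient

Let $\mathcal H$ be the real space of traceless self-adjoint operators on $\mathbb H_N$, with the Hilbert–Schmidt inner product. We regard $\mathbb H_N^M$ as a real Hilbert space. For $F\in\mathbb S_N^M$, define $J_F:\mathcal H\to\mathbb H_N^M$ by
$$(J_FX)_m:=Xf_m-\langle Xf_m,f_m\rangle f_m,$$
and let $L_F:=J_F^*J_F$, so that $0\le L_F\le M\mathrm I$. The direction used by $T$ is $G:=\{g_m\}_{m=1}^M=J_FE$. By [3, Theorem 3],
$$\|TF-F\|\le t\|G\|,\qquad \varepsilon(TF)^2\le\varepsilon(F)^2-2t\|G\|^2. \tag{1}$$

Until Section 5, implied constants may depend on $M$ and $N$. Unit vectors satisfy $\mathrm{Re}\langle f,f'-f\rangle=-\frac12\|f'-f\|^2$, and so for $F,F'\in\mathbb S_N^M$ we have:
$$E(F')=E(F)+2J_F^*(F'-F)+O(\|F'-F\|^2). \tag{2}$$
Together with the definition of $T$, this gives:
$$TF=F-tG+O(\|G\|^2),\qquad E(TF)=(\mathrm I-2tL_F)E+O(\|G\|^2). \tag{3}$$

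For $1\le n<N$, let $v_n:=\mathbf 1_{\{1,\dots,n\}}-\frac nN\mathbf 1\in\mathbb R^N$. Then
$$\langle v_n,v_{n'}\rangle=\frac{n(N-n')}{N}\ge0\qquad(n\le n'). \tag{4}$$
Finally, let $w$ be the $1$-periodic function which equals $s(1-s)$ on $[0,1]$. It is observed in [3] that $\|g_m\|^2$ is a variance. Our starting point is that such variances cannot all be small unless certain partial traces are nearly integers.

**Lemma 1.** *Let $F\in\mathbb S_N^M$, and let $X\in\mathcal H$ have eigenvalues $x_1\ge\dots\ge x_N$ with orthonormal eigenvectors $\{e_n\}_{n=1}^N$. Put $\Delta_n:=x_n-x_{n+1}$ and $U_n:=\sum_{i\le n}\langle Ee_i,e_i\rangle$. Then:*
$$\|J_FX\|^2\ge\sum_{n=1}^{N-1}w(n\rho+U_n)\Delta_n^2 .$$

*Proof.* The number $\|(J_FX)_m\|^2$ is the variance of $x=x_N\mathbf 1+\sum_n\Delta_n\mathbf 1_{\{1,\dots,n\}}$ under the probabilities $\{|\langle f_m,e_i\rangle|^2\}_{i=1}^N$. Let $p_{m,n}$ be the probability of $\{1,\dots,n\}$. For $n\le n'$, the corresponding indicators have covariance $p_{m,n}(1-p_{m,n'})\ge0$. Discarding the terms with $n\ne n'$ leaves
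$$\|(J_FX)_m\|^2\ge\sum_n w(p_{m,n})\Delta_n^2 .$$
The function $w$ is subadditive: for $a,b\in[0,1]$, the difference $w(a)+w(b)-w(a+b)$ is either $2ab$ or $2(1-a)(1-b)$. Since $\sum_mp_{m,n}=n\rho+U_n$, summing over $m$ gives the result. ☐

Let $b_n$ be the distance from $n\rho$ to $\mathbb Z\setminus\{n\rho\}$, and define:
$$\beta:=\sqrt{\frac{N(d^2-1)}{12}},\qquad \Lambda:=\max_{u\in\mathbb R^N,\ \|u\|\le1}\ \sum_{\substack{1\le n<N\\ n\rho\notin\mathbb Z}}\frac{\langle u,v_n\rangle^2}{w(n\rho)} .$$
Write $N_0:=N/d$ and $M_0:=M/d$. Each of $\frac1{N_0},\dots,\frac{N_0-1}{N_0}$ occurs $d$ times as the fractional part of $n\rho$, and $\|v_n\|^2\le N/4$. Hence
$$\Lambda\le\frac{Nd}{4}\sum_{j=1}^{N_0-1}\frac{N_0^2}{j(N_0-j)}\le\frac{N^2}{2}(1+\log N_0). \tag{5}$$

**Theorem 2.** *The least positive value of $\varepsilon$ at a critical point is given by*
$$\varepsilon_*^2=\min_{1\le n<N}\frac{Nb_n^2}{n(N-n)}. \tag{6}$$
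*If $F\in\mathbb S_N^M$ has $0<\varepsilon<\varepsilon_*$, then for every $X\in\mathcal H$,*
$$\|J_FX\|^2\ge\Bigl(1-\frac{\varepsilon}{\varepsilon_*}\Bigr)\frac{\langle X,E\rangle^2}{\beta\varepsilon+\Lambda\varepsilon^2}. \tag{7}$$
*In particular,*
$$\|G\|^2\ge\Bigl(1-\frac{\varepsilon}{\varepsilon_*}\Bigr)\frac{\varepsilon^3}{\beta+\Lambda\varepsilon}. \tag{8}$$

*Proof.* For now, take (6) as the definition of $\varepsilon_*$, and let $\theta:=\varepsilon/\varepsilon_*$. In the notation of Lemma 1, the vector $u:=\{\langle Ee_n,e_n\rangle\}_{n=1}^N$ has sum zero and norm at most $\varepsilon$. Thus $U_n=\langle u,v_n\rangle$, and $|U_n|\le\theta b_n$ by (4) and (6).

If $n\rho\notin\mathbb Z$, then $n\rho$ and $n\rho+U_n/\theta$ lie in one closed interval between consecutive integers. As $w$ is concave and nonnegative there, $w(n\rho+U_n)\ge(1-\theta)w(n\rho)$. If $n\rho\in\mathbb Z$, that is, if $N_0$ divides $n$, then $b_n=1$ and $w(n\rho+U_n)\ge(1-\theta)|U_n|$.

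Summation by parts gives $\langle X,E\rangle=\sum_nU_n\Delta_n$. By Lemma 1 and the Cauchy–Schwarz inequality, applied to the terms with $U_n\neq0$,
$$(1-\theta)\langle X,E\rangle^2\le\|J_FX\|^2\Bigl(\sum_{i=1}^{d-1}|U_{iN_0}|+\Lambda\varepsilon^2\Bigr).$$
Since the inner products (4) are nonnegative,
$$\sum_{i=1}^{d-1}|U_{iN_0}|\le\varepsilon\max_{\pm}\Bigl\|\sum_{i=1}^{d-1}\pm v_{iN_0}\Bigr\|=\varepsilon\Bigl\|\sum_{i=1}^{d-1}v_{iN_0}\Bigr\| .$$
The last vector equals $\frac{d+1}2-i$ on the $i$th block of $N_0$ coordinates, so its norm is $\beta$. This proves (7), and $X=E$ gives (8).

By (8), no critical point has $0<\varepsilon<\varepsilon_*$. To find one at level $\varepsilon_*$, take a minimizing $n$ in (6) and an integer $p$ with $|p-n\rho|=b_n\le1$. As $\rho>1$, we have $p\ge n$ and $M-p\ge N-n$. By [1], there is a unit norm tight frame of $p$ vectors for an $n$-dimensional subspace, and one of $M-p$ vectors for its orthogonal complement. Their union has $G=0$ and $\varepsilon^2=b_n^2/n+b_n^2/(N-n)=\varepsilon_*^2$. ☐

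It follows that every frame below the level $\varepsilon_*$ descends to a tight one, whatever the value of $d$.

**Corollary 3.** *Let $F_k:=T^kF_0$ and $\varepsilon_k:=\varepsilon(F_k)$, and suppose $\theta:=\varepsilon_0/\varepsilon_*<1$. Whenever $\varepsilon_k>0$, we have:*
$$k\le\frac{4M}{1-\theta}\Bigl(\frac{\beta}{\varepsilon_k}+\Lambda\log\frac{\varepsilon_0}{\varepsilon_k}\Bigr). \tag{9}$$
*In particular, $W_k\to0$. Moreover, $F_k$ converges to a unit norm tight frame $F_\infty$, and*
$$\|F_\infty-F_0\|\le(1-\theta)^{-1/2}\bigl(2\sqrt{\beta\varepsilon_0}+\sqrt\Lambda\,\varepsilon_0\bigr). \tag{10}$$

*Proof.* By (1), $\varepsilon_k$ is nonincreasing and $t\|G_k\|^2\le\varepsilon_k(\varepsilon_k-\varepsilon_{k+1})$. When $\varepsilon_k>0$, combining this with (8) yields:
$$t(1-\theta)\le\int_{\varepsilon_{k+1}}^{\varepsilon_k}\Bigl(\frac\beta{s^2}+\frac\Lambda s\Bigr)ds,\qquad t\|G_k\|\le\frac1{\sqrt{1-\theta}}\int_{\varepsilon_{k+1}}^{\varepsilon_k}\Bigl(\frac\beta s+\Lambda\Bigr)^{1/2}ds .$$
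Summing the first inequality gives (9). Summing the second bounds the length of the orbit, by (1), and gives (10). ☐

When $d=1$ and $\theta$ is bounded away from $1$, (5) and (10) bound the total displacement by an absolute multiple of $N\sqrt{\log N}\,\varepsilon_0$. The corresponding factor in [4, Corollary 8] has order $N^{20}M^{8.5}$.

## 3. Descent in the presence of a common divisor

When $d>1$, the slowest frames consist of $d$ nearly orthogonal blocks, each tilted slightly toward its predecessor. We choose the tilts so that, to leading order, the descent shrinks them all in the same proportion.

**Lemma 4.** *If $d>1$, there exist $X\in\mathcal H$ with $\|X\|=\beta$ and a smooth curve $F(\sigma)$ in $\mathbb S_N^M$, defined near $\sigma=0$, such that:*
$$E(F(\sigma))=\sigma^2X,\qquad J_{F(\sigma)}X=\sigma\dot F(0)+O(\sigma^2).$$

*Proof.* It suffices to work over the reals. Write $\mathbb R^N$ as an orthogonal sum of subspaces $V_1,\dots,V_d$ of dimension $N_0$, and pick unit vectors $e_i\in V_i$. Let $X$ act on $V_i$ as the scalar $x_i:=\frac{d+1}2-i$, so that $\|X\|=\beta$. Put $a_i:=N_0\,i(d-i)/2$. Then $a_0=a_d=0$ and $a_i-a_{i-1}=N_0x_i$.

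Fix $i$. We claim that there are vectors $\{h_m\}_{m=1}^{M_0}$ in $V_i$ and a unit vector $c\in\mathbb R^{M_0}$, depending smoothly on $s$ near $0$, such that:
$$\|h_m\|^2=1-sa_{i-1}c_m^2,\qquad\sum_mc_mh_m=0,\qquad\sum_mh_mh_m^*+sa_ie_ie_i^*=(\rho+sx_i)\mathrm I_{V_i}. \tag{11}$$
Write $h_m=(1-sa_{i-1}c_m^2)^{1/2}\psi_m$ with $\|\psi_m\|=1$. The first equation then holds, and so does the trace of the third. It remains to solve the second equation and the traceless part of the third for $(\psi,c)$.

At $s=0$, take $\psi$ to be a unit norm tight frame for $V_i$, and take a unit $c$ with $\sum_mc_m\psi_m=0$, which is possible since $M_0>N_0$. Here the traceless equation does not involve $c$, and its derivative in $\psi$ is $2J_\psi^*$. This is onto, because Lemma 1 shows that $J_\psi$ is injective when $\gcd(M_0,N_0)=1$. (For $N_0=1$ this equation is vacuous.) The derivative of the second equation in $c$ is $c'\mapsto\sum_mc'_m\psi_m$, restricted to $c^\perp$. This is also onto, since $\psi$ spans $V_i$ and $c$ lies in the kernel. The full derivative is therefore onto, and the implicit function theorem proves the claim.

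Now restore the index $i$, set $s=\sigma^2$ and $e_0:=0$, and define
$$f_{i,m}(\sigma):=h_{i,m}(\sigma^2)+\sigma\sqrt{a_{i-1}}\,c_{i,m}(\sigma^2)\,e_{i-1}.$$
By (11), these are $M$ unit vectors, the cross terms in their frame operator vanish, and the terms $sa_ie_ie_i^*$ cancel. Thus $E(F(\sigma))=\sigma^2X$. Since $x_{i-1}-x_i=1$,
$$(X-x_i\mathrm I)f_{i,m}(\sigma)=\sigma\sqrt{a_{i-1}}\,c_{i,m}(\sigma^2)\,e_{i-1}=\sigma\dot f_{i,m}(0)+O(\sigma^3).$$
The inner product of this vector with $f_{i,m}(\sigma)$ is $O(\sigma^2)$, which gives the second assertion. ☐

This curve is only approximately invariant under $T$. To show that a true orbit follows it for long enough, we use the fact that $T$ is almost nonexpansive on nearly tight frames.

**Lemma 5.** *There is a constant $C=C(M,N)$ such that if $F,F'\in\mathbb S_N^M$ satisfy $\varepsilon(F),\varepsilon(F')\le\xi\le1$, then:*
$$\|TF'-TF\|\le(1+C\xi)\|F'-F\|+C\xi^2 .$$

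*Proof.* Let $Y:=F'-F$, and use primes for the quantities attached to $F'$. Take the inner product of (2) with $E$, and do the same with the two frames exchanged. This gives
$$\langle G'-G,Y\rangle=\tfrac12\|E'-E\|^2+O(\xi\|Y\|^2).$$
Also $G'-G=J_F(E'-E)+(J_{F'}-J_F)E'$, so $\|G'-G\|^2\le2M\|E'-E\|^2+O(\xi^2\|Y\|^2)$. Therefore
$$\|Y-t(G'-G)\|^2\le(1+O(\xi))\|Y\|^2-t(1-2Mt)\|E'-E\|^2 .$$
As $2Mt<1$ and $\|G\|,\|G'\|=O(\xi)$, the result follows from (3). ☐

**Theorem 6.** *If $d>1$, then for every $\eta\in(0,\varepsilon_*)$,*
$$\lim_{k\to\infty}k^2W_k=\frac{M^2N(d^2-1)}{3}.$$

*Proof.* The assertion is that $k\sqrt{W_k}\to\beta/(2t)$.

For the upper bound, let $F$ have small $\varepsilon>0$, write $L=L_F$, and put $Z:=(\mathrm I-tL)^{1/2}E$. Since $0\le tL\le\frac14\mathrm I$,
$$\|J_FZ\|^2=\langle(L-tL^2)E,E\rangle\ge\tfrac34\|G\|^2,\qquad\langle Z,E\rangle\ge\varepsilon^2-t\|G\|^2\ge\varepsilon^2-\|J_FZ\|^2 .$$
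Either $\|J_FZ\|^2\ge\varepsilon^3/\beta$, or else $\langle Z,E\rangle\ge\varepsilon^2(1-\varepsilon/\beta)$ and we apply (7) to $Z$. In both cases $\|J_FZ\|^2\ge(1-O(\varepsilon))\varepsilon^3/\beta$. By (3),
$$\varepsilon(TF)^2=\|E-2tLE\|^2+O(\varepsilon\|G\|^2)=\varepsilon^2-4t(1+O(\varepsilon))\|J_FZ\|^2 .$$
Consequently, with $1/0$ read as $\infty$,
$$\frac1{\varepsilon(TF)}\ge\frac1{\varepsilon}+\frac{2t}\beta-O(\varepsilon).$$
Since $W_k\to0$, the error term tends to zero uniformly along the orbits under consideration. Summing gives $\limsup k\sqrt{W_k}\le\beta/(2t)$.

For the lower bound, take $X$ and $F(\sigma)$ from Lemma 4. At $F(\sigma)$ we have $G=\sigma^3\dot F(0)+O(\sigma^4)$, and so by (3),
$$TF(\sigma)=F(\sigma-t\sigma^3)+O(\sigma^4). \tag{12}$$
Fix $K>0$. For large $k$, let $\sigma_0:=\sqrt{K/k}$, $\sigma_{j+1}:=\sigma_j-t\sigma_j^3$ and $F_j:=T^jF(\sigma_0)$. Then $\sigma_{j+1}^{-2}=\sigma_j^{-2}+2t+O(\sigma_0^2)$, whence
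$$k\sigma_k^2\to(2t+1/K)^{-1}\quad\text{as }k\to\infty. \tag{13}$$
Both $F_j$ and $F(\sigma_j)$ have $\varepsilon\le\beta\sigma_0^2\le\min(\eta,1)$. By (12) and Lemma 5, the distances $D_j:=\|F_j-F(\sigma_j)\|$ satisfy
$$D_0=0,\qquad D_{j+1}\le(1+O(\sigma_0^2))D_j+O(\sigma_0^4).$$
As $k\sigma_0^2=K$, it follows that $D_k=O_K(1/k)$. We now apply (2) at $F(\sigma_k)$, where $\|J_{F(\sigma_k)}X\|=O(\sigma_0)$:
$$\beta\,\varepsilon(F_k)\ge\langle E(F_k),X\rangle=\beta^2\sigma_k^2+O(\sigma_0D_k+D_k^2)=\beta^2\sigma_k^2+O_K(k^{-3/2}).$$
By (13), $\liminf k\sqrt{W_k}\ge\beta/(2t+1/K)$. Letting $K\to\infty$ completes the proof. ☐

Along the curve of Lemma 4, $\varepsilon=\beta\sigma^2$ and $\|G\|^2\sim\sigma^6\sum_ia_i=\beta^2\sigma^6$. Thus when $d>1$, neither the power $\varepsilon^3$ nor the constant $\beta$ in (8) can be improved.

## 4. Descent in the relatively prime case

From now on, $d=1$. Let $\gamma=\gamma(M,N)$ be the minimum, over all unit norm tight frames $F\in\mathbb S_N^M$, of the least eigenvalue of $L_F$. In the notation of Lemma 1, $\|X\|^2=\sum_n\langle x,v_n\rangle\Delta_n$. For tight $F$, that lemma and the Cauchy–Schwarz inequality then give $\|X\|^4\le\Lambda\|X\|^2\|J_FX\|^2$. Hence
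$$\gamma\ge1/\Lambda>0. \tag{14}$$

**Theorem 7.** *If $d=1$, then for every $\eta\in(0,\varepsilon_*)$,*
$$\lim_{k\to\infty}W_k^{1/k}=\Bigl(1-\frac{\gamma}{2M}\Bigr)^2 .$$

*Proof.* Let $A_F:=\mathrm I-2tL_F$, so that $\frac12\mathrm I\le A_F\le\mathrm I$. By compactness, the largest eigenvalue of $A_F$ is at most $1-2t\gamma+o(1)$ as $\varepsilon(F)\to0$. Since $W_k\to0$, (3) gives $\limsup W_k^{1/k}\le(1-2t\gamma)^2$.

Conversely, consider an orbit $F_k$ with $\varepsilon_0>0$ small. Write $A_k:=A_{F_k}$, $E_k:=E(F_k)$ and $\mu_k:=\|A_kE_k\|/\varepsilon_k$. By (3), $E_{k+1}=A_kE_k+O(\varepsilon_k^2)$ and $A_{k+1}=A_k+O(\varepsilon_k)$. In particular, no $\varepsilon_k$ vanishes, and
$$\mu_{k+1}=\frac{\|A_k^2E_k\|}{\|A_kE_k\|}+O(\varepsilon_k)\ge\mu_k-O(\varepsilon_k),$$
because $\|A_kE_k\|^2\le\|A_k^2E_k\|\|E_k\|$. Since $\beta=0$, (9) gives $\sum_k\varepsilon_k=O(\varepsilon_0)$. Thus $\varepsilon_{k+1}/\varepsilon_k\ge\mu_0-O(\varepsilon_0)$ for all $k$.

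Now choose a unit norm tight frame $F$ and a nonzero $X\in\mathcal H$ with $L_FX=\gamma X$. Let $F_0$ be the point at time $s$ on a smooth curve in $\mathbb S_N^M$ which leaves $F$ with velocity $J_FX$. By (2), $E_0=2s\gamma X+O(s^2)$. As $s\to0$, we have $\varepsilon_0\to0$ and $\mu_0\to1-2t\gamma$, so $\liminf W_k^{1/k}\ge(1-2t\gamma)^2$. ☐

The number $\gamma$ has a simple meaning. For tight $F$,
$$L_FX=\rho X-\sum_m\langle Xf_m,f_m\rangle f_mf_m^* .$$
The sum defines a positive semidefinite operator on all self-adjoint $X$, which sends $\mathrm I$ to $\rho\mathrm I$. Its nonzero eigenvalues are those of the matrix $[|\langle f_m,f_{m'}\rangle|^2]$, whose rows sum to $\rho$. So the least eigenvalue of $L_F$ is the second smallest Laplacian eigenvalue of the graph with edge weights $|\langle f_m,f_{m'}\rangle|^2$.

If $F$ has Gram matrix $\Gamma$, then $(M\mathrm I-N\Gamma)/(M-N)$ is the Gram matrix of a unit norm tight frame in dimension $M-N$, its *Naimark complement*. Passing to the complement multiplies every edge weight by $N^2/(M-N)^2$. It follows that:
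$$N^2\gamma(M,N)=(M-N)^2\gamma(M,M-N)\quad\text{if }M\ge N+2. \tag{15}$$
If $M=N+1$, every edge weight of the complement is $1$, and so $\gamma=(N+1)/N^2$. It remains to estimate $\gamma$ when $M>2N$.

## 5. The slowest unit norm tight frames

We first build frames for which Lemma 1 is nearly an equality. They are a variant of the spectral tetris frames of [5], in which we may choose the size of each $2\times2$ block in two ways, or omit the block. We use Fillmore's theorem [6]: a positive semidefinite matrix whose trace is an integer no smaller than its rank is a sum of rank-one orthogonal projections. It holds over the reals, being a case of the Schur–Horn theorem.

**Lemma 8.** *Let $d=1$, $M>2N$ and $\mathcal C\subseteq\{1,\dots,N-1\}$. For $n\in\mathcal C$, let $y_n\in(0,2)$ satisfy $y_n\equiv n\rho\pmod 1$. Suppose that $y_n-y_{n-1}<1$ whenever $n-1,n\in\mathcal C$. Then for every $u\in\mathbb R^N$ with $\|u\|\le1$,*
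$$\frac1\gamma\ge\sum_{n\in\mathcal C}\frac{\langle u,v_n\rangle^2}{\omega_n},\qquad\omega_n:=\frac{y_n(2-y_n)}2 .$$

*Proof.* Cut $\{1,\dots,N\}$ after each $n\in\mathcal C$, and split $\mathbb R^N$ into the corresponding coordinate subspaces. For each cut $n$, take the two unit vectors
$$\sqrt{y_n/2}\;e_n^-\pm\sqrt{1-y_n/2}\;e_n^+,$$
where $e_n^-$ and $e_n^+$ are unit vectors, to be chosen, in the subspaces just before and just after the cut. This pair has frame operator $y_ne_n^-(e_n^-)^*+(2-y_n)e_n^+(e_n^+)^*$.

To complete the pairs to a tight frame, we must supply on each subspace an operator
$$R=\rho\mathrm I-a\,ee^*-b\,e'(e')^*,\qquad0\le a,b<2,$$
where $a=0$ on the first subspace and $b=0$ on the last. The congruences make $\mathrm{Tr}\,R$ an integer. Let $l$ be the dimension of the subspace.

If $l=1$, the hypotheses give $R>-1$, so $R$ is a nonnegative integer. If $l\ge2$, choose $e\perp e'$. Then $R$ is positive definite and $\mathrm{Tr}\,R>2l-4$, so $\mathrm{Tr}\,R\ge l$ unless $l=2$ and $\mathrm{Tr}\,R=1$. In that exceptional case $a+b=2\rho-1>\rho$, and we rotate $e'$ toward $e$ until $R$ has eigenvalues $0$ and $1$. In every case, Fillmore's theorem provides unit vectors in the subspace with frame operator $R$. We obtain a unit norm tight frame $F$, which has $M$ elements by comparison of traces.

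Let $\Delta_n:=\langle u,v_n\rangle/\omega_n$, $x:=\sum_{n\in\mathcal C}\Delta_nv_n$ and $X:=\mathrm{diag}(x)$. As $X$ is scalar on each subspace, only the pairs contribute to $J_FX$, and
$$\|J_FX\|^2=\sum_{n\in\mathcal C}\omega_n\Delta_n^2=\langle x,u\rangle\le\|X\| .$$
Thus $\gamma\|J_FX\|^4\le\gamma\|X\|^2\le\|J_FX\|^2$, which is the result. ☐

What remains is a question about the multiples of $\rho$ modulo $1$. In the rest of the paper, all implied constants are absolute.

**Theorem 9.** *Let $M$ and $N$ be relatively prime, with $2\le N\le M-2$. Let $r$ be the least positive integer such that $rM\equiv\pm1$ modulo $\min(N,M-N)$. Then for an absolute constant $C$,*
$$\frac2{\pi^2}\max\{1,\ \log r-C\}\le\frac1{N^2\gamma}\le\frac14\log r+C. \tag{16}$$
*Both coefficients of $\log r$ are optimal. Specifically, for such pairs with $M>2N$, as $N\to\infty$:*

(a) *$\gamma\sim\dfrac{4}{N^2\log N}$ if $M\equiv\pm2\pmod N$;*

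(b) *$\gamma\sim\dfrac{\pi^2}{2N^2\log N}$ and $\log r\sim\log N$, for $M$ in all but a vanishing proportion of the invertible residue classes modulo $N$.*

*Proof.* By (15), we may assume $M>2N$. Let $z_n\in(-\frac12,\frac12]$ be congruent to $n\rho$ modulo $1$. For $1\le n<N$, these are distinct nonzero multiples of $1/N$. Define
$$\Lambda_0:=\max_{\|u\|\le1}\sum_{n=1}^{N-1}\frac{\langle u,v_n\rangle^2}{|z_n|}.$$
We first show that:
$$\Lambda_0-N^2\le\frac1\gamma\le\Lambda_0+N^2. \tag{17}$$
The upper bound follows from (14), since $1/w(n\rho)\le1/|z_n|+2$ and $\|v_n\|^2\le N/4$.

For the lower bound, let $y_n:=z_n$ if $z_n>0$ and $y_n:=2+z_n$ otherwise, so that $\omega_n\le|z_n|$. We can have $y_n-y_{n-1}\ge1$ only if $z_{n-1}>0>z_n$. In that case $|z_{n-1}|+|z_n|$ equals $\tau:=\lceil\rho\rceil-\rho$. So Lemma 8 applies when $\mathcal C$ consists of those $n$ for which $|z_n|\notin[\tau/2,\tau]$. At most $2N\tau$ indices are omitted, and each contributes at most $(N/4)(2/\tau)$ to $\Lambda_0$. This proves (17).

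Next, let $\mathcal B$ be the set of absolutely continuous real functions $\phi$ on $[0,1]$ with $\phi(0)=\phi(1)=0$ and $\int_0^1(\phi')^2\le1$. Extend them to $\mathbb R$ by $\phi(x+1)=-\phi(x)$. For $x\in[0,1]$,
$$\phi(x)=\int_0^1\phi'(s)\bigl(\mathbf 1_{[0,x]}(s)-x\bigr)ds, \tag{18}$$
and so $\phi^2\le w\le\frac14$. By linear interpolation and the Cauchy–Schwarz inequality, the sequences $\{\langle u,v_n\rangle\}_n$ with $\|u\|\le1$ are exactly the sequences $\{\sqrt N\phi(n/N)\}_n$ with $\phi\in\mathcal B$.

Put $\alpha:=r/N\le\frac12$. If $n\equiv jr\pmod N$ with $-N/2<j\le N/2$, then $|z_n|=|j|/N$. Extending the range of $j$ to $|j|\le N$ changes the following sum by $O(1)$, so (17) becomes:
$$\frac1{N^2\gamma}=\max_{\phi\in\mathcal B}\sum_{1\le|j|\le N}\frac{\phi(j\alpha)^2}{|j|}+O(1). \tag{19}$$

For the lower bound in (16), take $\phi(x)=\frac{\sqrt2}\pi\sin\pi x$. The sum in (19) is then at least
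$$\frac2{\pi^2}\sum_{1/\alpha\le j\le N}\frac{1-\cos2\pi j\alpha}{j}=\frac2{\pi^2}\log r+O(1).$$
Here we summed by parts, using that sums of consecutive terms $\cos2\pi j\alpha$ are $O(1/\alpha)$. We may also use this $\phi$ in Lemma 8, with every cut present and $y_n$ the fractional part of $n\rho$. As $\omega_n\le\frac12$, this gives $1/\gamma\ge2N\sum_n\phi(n/N)^2=2N^2/\pi^2$.

For the upper bound, let $\phi\in\mathcal B$, and first consider $q\ge2$ equally spaced points $x_i:=x+i/q$. On sequences which change sign under a shift by $q$, the negative second difference has eigenvalues $4\sin^2\frac{(2l-1)\pi}{2q}$, $l=1,\dots,q$. Hence
$$4\sin^2\Bigl(\frac\pi{2q}\Bigr)\sum_{i=1}^q\phi(x_i)^2\le\sum_{i=1}^q\bigl(\phi(x_{i+1})-\phi(x_i)\bigr)^2\le\frac1q .$$
That is, $\sum_i\phi(x_i)^2\le q\kappa_q$, where
$$\kappa_q:=\Bigl(2q\sin\frac\pi{2q}\Bigr)^{-2}\le\frac18,\qquad\kappa_q=\frac1{\pi^2}+O(q^{-2}).$$
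We also set $\kappa_1:=\frac18$.

This estimate is stable. By (18), for arbitrary points $x_1,\dots,x_q$, reduced modulo $1$, the maximum of $\sum_i\phi(x_i)^2$ over $\mathcal B$ is the largest eigenvalue of $[\min(x_i,x_{i'})-x_ix_{i'}]$. The periodic extension of this kernel is $1$-Lipschitz in each variable. So moving each point by at most $\xi$ changes the maximum by at most $2q\xi$.

Now let $p/q$ be in lowest terms with $q\ge2$. Modulo $1$, any $q$ consecutive multiples of $\alpha$ lie within $|q\alpha-p|$ of $q$ equally spaced points. Splitting into such blocks gives:
$$S_\ell:=\sum_{1\le|j|\le\ell}\phi(j\alpha)^2\le2\ell\kappa_q+4\ell|q\alpha-p|+\frac q2. \tag{20}$$
By Dirichlet's approximation theorem, for each $\ell\ge1$ there is a reduced fraction $p/q$ with $q=q(\ell)\le\sqrt\ell$ and $|q\alpha-p|\le\ell^{-1/2}$. If $q(\ell)\ge2$, we use it in (20). If $q(\ell)=1$, then $\alpha\le\ell^{-1/2}$, and we instead use $1/\lfloor1/\alpha\rfloor$, for which $|q\alpha-p|\le\alpha$. In either case,
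$$S_\ell\le2\ell\kappa_{q(\ell)}+O\bigl(\sqrt\ell+1/\alpha\bigr).$$
For $\ell<1/\alpha$ we use instead $S_\ell\le\alpha\ell(\ell+1)$, which follows from $\phi^2\le w$. The sum in (19) equals $\sum_{\ell\le N}\frac{S_\ell}{\ell(\ell+1)}+\frac{S_N}{N+1}$, and so
$$\frac1{N^2\gamma}\le2\sum_{1/\alpha\le\ell\le N}\frac{\kappa_{q(\ell)}}\ell+O(1). \tag{21}$$
Since $\kappa_q\le\frac18$ and $N\alpha=r$, this completes the proof of (16).

In case (a), $N$ is odd and $\alpha=\frac12-\frac1{2N}$. Take $\phi(x)=\min(x,1-x)$ on $[0,1]$. For odd $j$ with $|j|\le N$, we have $\phi(j\alpha)^2\ge\frac14-\frac{|j|}{2N}$. So the sum in (19) is at least $\frac14\log N-O(1)$, which matches (16).

For (b), note that (16) and (21) give:
$$\frac1{N^2\gamma}=\frac2{\pi^2}\log N+O(H(r)),\qquad H(r):=1+\log\frac Nr+\sum_{\ell\le N}\frac1{\ell\,q(\ell)^2}.$$
Fix $\ell\le N$ and $q\le\sqrt\ell$. The condition $q(\ell)=q$ confines $r/N$ to $q$ arcs of $\mathbb R/\mathbb Z$, each of length at most $2/(q\sqrt\ell)$. It therefore holds for at most $2N/\sqrt\ell+q\le3N/\sqrt\ell$ values of $r$. Summing over all possible $r$,
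$$\sum_rH(r)\le2N+3N\sum_{\ell\ge1}\ell^{-3/2}\sum_{q\ge1}q^{-2}=O(N).$$
Each $r$ arises from at most two residue classes of $M$, so $H(r)\le\sqrt{\log N}$ outside $O(N/\sqrt{\log N})$ classes. For large $N$, the number of invertible classes is at least a constant multiple of $N/\log\log N$, and (b) follows. ☐

By Theorems 7 and 9, when $d=1$ and $M\ge N+2$, the asymptotic number of steps needed to halve $W_k$ lies between two absolute multiples of $MN^2(1+\log r)$.
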